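\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\nx}{\|x\|_{*}}

\begin{document}

\title{Loss of Evolutionary Stability in the\\ Lowest Unique Positive Integer Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a population playing a symmetric equilibrium of the lowest
unique positive integer game can be invaded by a mutant mixed strategy.
For a large number of players $n$, the answer is decided by the probability that
nobody wins. As $n\to\infty$, whatever the finite range of allowed numbers, the
equilibrium is evolutionarily stable if this probability stays a fixed distance above
$e^{-2\pi}\approx0.0019$, and it can be invaded if the probability stays a fixed
distance below. In particular, the usual game on the numbers $1,\ldots,n$ has
no evolutionarily stable strategy for large $n$, and its equilibrium has
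$\frac1{2\pi}\ln(n/\ln n)+O(1)$ independent directions of invasion. With a
Poisson number of players of mean $n$ and at least $n$ allowed numbers, we
prove stability for $n\le400$ and invasion for $n\ge20\,000$.
\end{abstract}

\section{Introduction}

At a fully mixed Nash equilibrium (NE), every strategy earns the same payoff,
so a single deviating player loses nothing. Whether her deviation spreads
depends on what happens once she begins to meet others like herself. A
strategy is evolutionarily stable if every sufficiently rare mutant then does
worse than the residents~\cite{msp,palm,bcv}. This property implies local
stability under the replicator dynamics of pure strategies, but the converse
is false~\cite{bm}.

In the \emph{lowest unique positive integer} (LUPI) game~\cite{zeng,flitney},
each of $n\ge3$ players names one of the numbers $1,\ldots,K$, and a point goes
to the player with the smallest number that nobody else has named.
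Baek and Bernhardsson~\cite{bb} derived the exact winning probabilities for
$K=n$ and computed the symmetric NE up to $n=12$. They motivated this choice of
equilibrium by evolutionary stability, and they observed that it pays the
group less than is possible. However, their equations express indifference
only, and they do not say whether mutants are repelled.
When the number of players is Poisson distributed, the NE obeys a simple
recursion, found in Ref.~\cite{ostling} and developed in
Ref.~\cite{pigolotti}. The closest work on stability concerns replicator and
imitation dynamics~\cite{pigolotti,juul,mohlin}. For example, convergence to
the Poisson NE was observed numerically in Ref.~\cite{pigolotti}.
To our knowledge, it has not been determined in either version of the game
when the NE resists mixed mutants.

We show here that, for large $n$, stability and group payoff are tied together.
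Evolutionary stability is lost when the fraction of points actually awarded
passes $1-e^{-2\pi}+o(1)$ (Result~1). For $K\ge n$ and large $n$, we count the directions of
invasion to within one and exhibit an invader (Result~2). We also locate the
critical range $K$ (Result~3) and give explicit bounds for the Poisson game
(Result~4). The proofs apply to every symmetric NE, so uniqueness is not needed.

\section{Stability}

Let $2\le K<\infty$, and suppose that a player's opponents all use the
strategy $p=(p_1,\ldots,p_K)$. Let $N_i$ be the number of them who choose $i$,
and let $O_i$ be the event that $N_l\ne1$ for all $l<i$. As in Ref.~\cite{bb},
her chance of winning with $i$ is $c_i(p)=\Pr(O_i,N_i=0)$, and a strategy $q$
earns $W(q;p)=\sum_iq_ic_i(p)$. We have
\begin{equation}
c_i-c_{i+1}=\Pr(O_i,N_i=0,N_{i+1}\ge1)-\Pr(O_i,N_i\ge2,N_{i+1}=0).
\label{eq:diff}
\end{equation}
This is positive if $p_i=0<p_{i+1}$ and negative if $p_i>0=p_{i+1}$. In both
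cases an unused number beats a used one. Hence a symmetric NE, which we simply
call a NE, uses every number, and all its $c_i$ have a common value $c>0$.
The probability that nobody wins is then
\[
w=1-nc .
\]

Now let a fraction $\mu$ of the population switch from the NE $p$ to $q=p+x$,
where $\sum_ix_i=0$. Let $A_{ij}$ be the chance of winning with $i$ when one
opponent chooses $j$ and the remaining $n-2$ follow $p$. The mutant's advantage
is
\begin{equation}
W(q;p+\mu x)-W(p;p+\mu x)=\mu(n-1)c\,H(x)+O(\mu^2),
\label{eq:adv}
\end{equation}
where $H(x)=c^{-1}\sum_{i,j}A_{ij}x_ix_j$. By definition, $p$ is evolutionarily
stable if, for every $q\ne p$, the left-hand side is negative for all small
$\mu>0$. All quadratic forms below are taken on the space $\sum_ix_i=0$.
Let $\nu$ be the number of positive eigenvalues of $H$, and $\bar\nu$ the
number of nonnegative ones. If $\bar\nu=0$, then $p$ is evolutionarily stable.
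If $\nu>0$, some mutant has a strict advantage and we say that $p$ can be
invaded. We call $\nu$ the number of directions of invasion.

For example, for $n=K=3$ we have $A_{ii}=0$,
$A_{12}+A_{21}=A_{13}+A_{31}=1$ and $A_{23}+A_{32}=1-p_1$. Therefore
\[
cH(x)=-(x_2+x_3)^2+(1-p_1)x_2x_3,
\]
which is negative definite, and the three-player NE is evolutionarily stable.
Moreover, a pure mutant is repelled for every $n$. Indeed,
$\sum_jA_{ij}p_j=c$, so the mutant who always chooses $i$ has
$cH=-\sum_jp_jA_{ji}<0$.

For general $n$, let $O_{ij}$ be the event that $N_i=0$ and $N_l\ne1$ for all
$l<i$ other than $j$. With probabilities referring to $n-2$ opponents, put
\[
d_i=\Pr(O_i,N_i=0),\qquad
b_{ij}=\Pr(O_{ij},N_j=1)-\Pr(O_{ij},N_j=0)\quad(j<i).
\]
Then $A_{ij}$ equals $d_i$ for $j>i$, zero for $j=i$, and $d_i+b_{ij}$ for
$j<i$. A constant in a row does not contribute to $H$, so
\begin{equation}
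cH(x)=-\sum_id_ix_i^2+\sum_{j<i}b_{ij}x_ix_j .
\label{eq:H}
\end{equation}
We will first count the positive eigenvalues in the Poisson game, in a way
that tolerates small errors, and then compare Eq.~(\ref{eq:H}) with that game.

\bigskip

If the number of opponents is Poisson with mean $n$, the $N_j$ are independent
Poisson variables with means $\ell_j=np_j$, and
$c_i=e^{-\ell_i}\prod_{j<i}(1-\ell_je^{-\ell_j})$.
Equation~(\ref{eq:diff}) again gives full support. Writing $y_j=e^{\ell_j}$,
the indifference conditions become the recursion of
Refs.~\cite{ostling,pigolotti},
\begin{equation}
y_{j+1}=y_j-\ell_j,\qquad \ell_j=\ln y_j ,
\label{eq:orbit}
\end{equation}
which we also use to define $y_{K+1}$ and $\ell_{K+1}$. We call any solution
$y_1>\cdots>y_{K+1}>1$ an \emph{orbit}. Differentiating $\ln c_i$, we obtain
Eq.~(\ref{eq:adv}) with $n$ in place of $n-1$ and with $H$ equal to
\begin{equation}
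H_y(x)=\sum_{j=1}^K\left(-x_j^2+a_jx_jS_{j+1}\right),\qquad
a_j=\frac{\ell_j-1}{y_{j+1}},\qquad S_j=\sum_{i\ge j}x_i .
\label{eq:Hy}
\end{equation}
Here $S_1=S_{K+1}=0$, while $S_2,\ldots,S_K$ are free.
Let $k$ be the first index $j\le K$ with $\ell_j\le1.8$, or $k=K+1$ if there is
none, and set
\[
\nx^2=\sum_jx_j^2+S_k^2,\qquad \Phi(t)=\frac{t-\ln t}{2}.
\]

\medskip\noindent\textbf{Statement 1.}
\emph{If $\ell_1<3$, then $H_y$ is negative definite. Moreover, there are
absolute constants $C,\eta_0>0$ with the following property. Let $\ell_1\ge3$,
and let a quadratic form $H$ satisfy $|H(x)-H_y(x)|\le\eta\nx^2$ with
$0\le\eta\ell_1\le\eta_0$. Then
$\lfloor\phi_-/\pi\rfloor\le\nu\le\bar\nu\le\lfloor\phi_+/\pi\rfloor$, where}
\begin{itemize}
\item \emph{if $\ell_{K+1}\ge3$, then
$\phi_\pm=\Phi(\ell_1)-\Phi(\ell_{K+1})\pm C(1/\ell_{K+1}+\eta\ell_1)$;}
\item \emph{if $\ell_{K+1}<3$, then $\phi_+=\Phi(\ell_1)+1.01$ and
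$\phi_-=\Phi(\ell_1)-1.32$;}
\item \emph{if $y_K\le1.001$, then $1.32$ may be replaced by $0.61$.}
\end{itemize}

To prove this, consider $G_\zeta=-H_y+\zeta\nx^2$ for small $\zeta$ of either
sign. We substitute $x_j=S_j-S_{j+1}$ and complete the squares in
$S_K,S_{K-1},\ldots,S_2$ in turn. The terms with index at least $j$ leave a
remainder $V_jS_j^2$, where $V_K=1+\zeta$ and
\begin{equation}
V_j=\frac{(1+\zeta)V_{j+1}-a_j^2/4}{D_j},\qquad D_j=1+\zeta+a_j+V_{j+1},
\label{eq:ric}
\end{equation}
except that an extra $\zeta$ is added to $V_k$ if $k\le K$.
The pivots $D_1,\ldots,D_{K-1}$ are ratios of principal minors, which are
nonzero polynomials in $\zeta$. Hence, for all but finitely many $\zeta$, no
pivot vanishes, and $G_\zeta$ has as many negative eigenvalues as negative pivots.

We begin with the rarely chosen numbers and with $\zeta=0$. In terms of
$U_j=y_jV_j$, we have $U_K=y_K>1$ and
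\begin{equation}
U_j=\frac{y_jU_{j+1}-B_j}{y_j-1+U_{j+1}},\qquad
B_j=\frac{y_j(\ell_j-1)^2}{4y_{j+1}} .
\label{eq:U}
\end{equation}
The denominator is $y_{j+1}D_j$, and the right-hand side is increasing in
$U_{j+1}>0$. The inequality $B_j\le1/4$ is equivalent to
$e^{-\ell_j}\le2-\ell_j$, which holds for $\ell_j\le1.8$. Thus $U_j\ge1/2$ for
$k\le j\le K$.

Six iterations of Eq.~(\ref{eq:orbit}) take $e^3$ below $5<e^{1.8}$, so at most
seven indices have both $\ell_j>1.8$ and $\ell_{j+1}<3$. For these we have
$B_j\le y_j/16$. Indeed, putting $\ell=5/2+s$ with $s\ge-1$ and using
$e^\ell\ge12(1+s+s^2/2+s^3/6)$, we get
\[
e^\ell-\ell-4(\ell-1)^2\ge\tfrac12-s+2s^2+2s^3>0 .
\]
At each of these steps, $U_{j+1}\ge u$ with $1/8\le u\le1/2$ therefore implies
$U_j\ge u-1/16$. It follows that $U_j\ge1/16$ whenever $\ell_{j+1}<3$, and that
the corresponding pivots are positive. This proves the assertion for
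$\ell_1<3$. If $y_K\le1.001$, then Eq.~(\ref{eq:U}) also gives $U_j\le1.001$
throughout this range.

These bounds survive a small $\zeta$, uniformly in $K$. To see this when $k\le K$, let $G$
be the part of $-H_y$ with $j\ge k$. Since
$2x_jS_{j+1}=S_j^2-S_{j+1}^2-x_j^2$,
\[
G=\sum_{j\ge k}\Bigl(1+\frac{a_j}2\Bigr)x_j^2-\frac{a_k}2S_k^2
+\frac12\sum_{j>k}(a_{j-1}-a_j)S_j^2 .
\]
The function $(\ell-1)/(e^\ell-\ell)$ increases on $[0,1.8]$ and has absolute
value at most one there. Hence $2G\ge\sum_{j\ge k}x_j^2-S_k^2$. We also have
$G\ge V_kS_k^2\ge S_k^2/13$, so that $\sum_{j\ge k}x_j^2+S_k^2\le28G$.
Turning on $\zeta$ thus changes $G$ by a factor between $1-28|\zeta|$ and
$1+28|\zeta|$. Its pivots stay positive, and its minimum $V_k\le1$ at $S_k=1$
changes by $O(\zeta)$. The at most seven further steps have $D_j>1$ at
$\zeta=0$, so their $V_j$ also change by $O(\zeta)$.

For $j<k$, we embed Eq.~(\ref{eq:ric}) exactly in a differential equation:
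\begin{equation}
\frac{dV}{dy}=-\rho_j\Bigl(V+\frac{a_j}2\Bigr)^2\quad\text{on }[y_{j+1},y_j],
\qquad \rho_j=\frac1{\ell_j(1+\zeta+a_j/2)} .
\label{eq:flow}
\end{equation}
Solutions are continued through poles, and if $k=K+1$ we start from
$V(y_{K+1})=+\infty$. The reciprocal of $V+a_j/2$ is linear in $y$, unless
$V+a_j/2$ vanishes identically. From this one checks that $V(y_j)=V_j$, and
that the interval has an interior pole precisely when $D_j<0$.

We count the poles by Pr\"ufer's substitution~\cite{prufer}. For
$t=\ln y\ge3$, write $V=\frac12(t-1)e^{-t}\cot\phi$ with $\phi$ continuous.
Then Eq.~(\ref{eq:flow}) reads
\begin{equation}
\phi'-\Phi'=\Phi'\left[r(\cos\phi+\beta\sin\phi)^2-(\cos\phi+\sin\phi)^2\right]
+\frac{\sin\phi\cos\phi}{t(t-1)},
\label{eq:prufer}
\end{equation}
where $r=\rho_jt$ and $\beta=a_je^t/(t-1)$. At a multiple of $\pi$ we have
$\phi'=r\Phi'>0$. If $\phi$ starts in $[0,\pi)$, the number of negative
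pivots is therefore $\lfloor\phi(\ell_1)/\pi\rfloor$.

Put $z=t/(e^t-t)$ and $z_j=\ell_j/y_{j+1}$, so that $z_j\le z<0.176$.
Since $e^t/(t-1)$ increases, $\ell_j-t\le z_j$ and $a_j=z_j(1-1/\ell_j)$, we
have at $\zeta=0$
\[
1\le\beta\le1+z,\qquad 1-2z/3\le r\le1 .
\]
Furthermore,
\[
(\cos\phi+\beta\sin\phi)^2-(\cos\phi+\sin\phi)^2
=(\beta-1)\left\{2\sin\phi\cos\phi+(\beta+1)\sin^2\phi\right\},
\]
and the form in braces has its eigenvalues in $[-0.42,2.57]$. The square
bracket in Eq.~(\ref{eq:prufer}) thus lies between $-1.76z$ and $2.57z$, up to
$O(\zeta)$. We also have
\[
\int_3^\infty\Phi'z\,dt\le\frac3{2(e^3-3)}<0.0878,\qquad
\int_3^\infty\frac{dt}{2t(t-1)}<0.2028 .
\]
Consequently, the total change of $\phi-\Phi$ lies between $-0.358$ and
$0.429$, up to $O(\zeta\ell_1)$.

If $\ell_{K+1}\ge3$, we start from $\phi(\ell_{K+1})=0$, and the two integrals
taken from $\ell_{K+1}$ are $O(1/\ell_{K+1})$. If $\ell_{K+1}<3$, we start at
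$t=3$, where $\Phi(3)=0.9506\ldots$ and $\cot\phi=e^3V$. On the interval
with $y_{j+1}<e^3\le y_j$, the function $V$ decreases and $y_j/y_{j+1}<1.176$. Our bounds
on $U$ give $\cot\phi(3)>0.05$ for small $\zeta$, so that $0<\phi(3)<1.521$.
If $y_K\le1.001$, they also give $\cot\phi(3)<1.18$, so that $\phi(3)>0.70$.

Finally, take $\zeta$ slightly larger than $\eta$ and such that no pivot of
$G_{\pm\zeta}$ vanishes. For small $\eta_0$, the above estimates place
$\phi(\ell_1)$ in $[\phi_-,\phi_+]$ for both forms. Since
$-G_\zeta<H<-G_{-\zeta}$ for $x\ne0$, Statement~1 follows.

\bigskip

Let us return to the game with exactly $n$ players. From now on $n$ is large,
\[
\Lambda=\ln n,\qquad \varepsilon=\Lambda^3/\sqrt n,\qquad \lambda_j=np_j,
\]
and all estimates are uniform in $K$ and in the NE $p$.

We first dispose of the overcrowded case $c<n^{-4}$. We claim that
$(1-p_i)^{n-1}=c\,(1+O(n^{-2}))$ for every $i$. Suppose inductively that
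$(1-p_j)^{n-1}\le2c$ for all $j<i$. Then these $j$ have $p_j\ge3\Lambda/n$, so
there are at most $n/(3\Lambda)$ of them. With $n-1$ or $n-2$ opponents, each
satisfies $\Pr(N_j\le1\mid N_i=0)=O(\Lambda n^{-3})$, because the conditioning
only raises $p_j$. A union bound gives $c=c_i=(1-p_i)^{n-1}(1-O(n^{-2}))$, which
completes the induction. The same bounds give $K\le n/(3\Lambda)$,
$d_i=(1+o(1))c^{(n-2)/(n-1)}$ and $b_{ij}=O(\Lambda n^{-3}d_i)$.
The diagonal then dominates in Eq.~(\ref{eq:H}), so
\begin{equation}
c<n^{-4}\quad\Longrightarrow\quad \bar\nu=0,\quad w>1-n^{-3},\quad K\le\frac n{3\Lambda}.
\label{eq:crowded}
\end{equation}

Assume next that $c\ge n^{-4}$. Since $c\le(1-p_j)^{n-1}$, every $\lambda_j$ is
at most $5\Lambda$. Let $X_j$ be independent Poisson variables with means
$\lambda_j$. The events of interest are rare, so we need a Poisson
approximation with a small \emph{relative} error.

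\medskip\noindent\textbf{Statement 2.}
\emph{Let an event $E$ require that the count at $j$ differ from $1$ for every
$j$ in a set $J$ with $\sum_{j\in J}\lambda_je^{-\lambda_j}\le5\Lambda$. At up to two
further indices it may require that the count be $0$, be $1$, be at least $1$, or
be at least $2$. Then the probability of $E$ for $N\in\{n-2,n-1,n\}$ players is
$1+O(\varepsilon)$ times its probability for the variables $X_j$.}
\medskip

Indeed, let $X=\sum_jX_j$. By Bayes' rule, the ratio of the two probabilities is
$\Pr(X=N\mid E)/\Pr(X=N)$, and its denominator is of order $n^{-1/2}$.
Given $E$, the $X_j$ remain independent and have means $O(\Lambda)$. Let
$\psi_j(\theta)$ and $\tilde\psi_j(\theta)$, for $|\theta|\le\pi$, be their
characteristic functions before and after conditioning. For $j\in J$,
\[
|\psi_j-\tilde\psi_j|=\lambda_je^{-\lambda_j}|e^{\mathrm i\theta}-\tilde\psi_j|
=O(\lambda_je^{-\lambda_j}\Lambda|\theta|).
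\]
At the two further indices the difference is $O(\Lambda|\theta|)$. Hence
$\sum_j|\psi_j-\tilde\psi_j|=O(\Lambda^2|\theta|)$.

For a Poisson law $(\pi_m)$ with mean at least one, unimodality shows that
\[
\sum_{m\ge2}\min(\pi_m,\pi_{m+1})=\sum_{m\ge2}\pi_m-\max_{m\ge2}\pi_m .
\]
This is bounded away from zero, being positive, continuous in the mean, and
convergent to one. A fixed part of the conditioned law is thus a mixture of fair
choices between adjacent integers, each with characteristic function of modulus
$\cos(\theta/2)$. So there is an absolute $\kappa>0$ such that both $|\psi_j|$ and
$|\tilde\psi_j|$ are at most $\exp(-\kappa\lambda_j\theta^2/\Lambda)$, except at
the two further indices and at those $j\in J$ with $\lambda_j<1$. The
exceptions have total mean $O(\Lambda)$. Replacing the factors one at a time in
the Fourier inversion formula, we find
\[
|\Pr(X=N\mid E)-\Pr(X=N)|
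=O\Bigl(\int_{-\pi}^{\pi}\Lambda^2|\theta|e^{-\kappa n\theta^2/(2\Lambda)}d\theta\Bigr)
=O(\Lambda^3/n),
\]
which proves Statement~2. We now use it to attach an orbit to the NE.

\medskip\noindent\textbf{Statement 3.}
\emph{If $c\ge n^{-4}$, there is an orbit such that
$\ell_j=\lambda_j+O(\varepsilon)$ for all $j\le K$, and}
\begin{equation}
y_1=\frac{1+O(\varepsilon)}c,\qquad
y_{K+1}=(1+O(\varepsilon))\frac wc,\qquad
|H(x)-H_y(x)|=O(\varepsilon\Lambda)\nx^2 .
\label{eq:compare}
\end{equation}

To construct it, put $F_i=c^{-1}\prod_{j<i}(1-\lambda_je^{-\lambda_j})$. If
$\sigma_i=\sum_{j<i}\lambda_je^{-\lambda_j}$ is at most $5\Lambda$, Statement~2
gives $c=c_i\le2e^{-\sigma_i}$, and hence $\sigma_{i+1}\le4\Lambda+2$.
By induction $\sigma_{K+1}\le5\Lambda$, so Statement~2 applies to every $J$.
It yields $F_j=e^{\lambda_j+O(\varepsilon)}$ for $j\le K$, and
$F_{K+1}=(1+O(\varepsilon))w/c$. Therefore
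\begin{equation}
F_{j+1}=F_j-(1+O(\varepsilon))\lambda_j ,\qquad F_1=1/c\ge n.
\label{eq:F}
\end{equation}
Let $m$ be the first index with $\lambda_m\le3$, or $m=K$ if there is none.
Then $F_m\ge16$. As $y\mapsto y-\ln y$ is an increasing bijection of
$(1,\infty)$, there is an orbit with $y_m=F_m$.

For $j<m$, Eq.~(\ref{eq:F}) says that $F_{j+1}=f_j(F_j)$, where
$f_j(y)=y-(1+\xi_j)\ln y$ and $\xi_j=O(\varepsilon)$. This function increases for
$y>2$. Take $\delta=\pm M\varepsilon$ with a large constant $M$. Since
$\ell_j>2$, the quantity
\[
f_j\bigl((1+\delta)y_j\bigr)-(1+\delta)y_{j+1}
=\delta\ell_j-\ln(1+\delta)+O(\varepsilon\ell_j)
\]
has the sign of $\delta$. Backward induction gives $|F_j/y_j-1|\le M\varepsilon$
for $j\le m$. If $m<K$, both sequences lie in $[0.9,21]$ for $m\le j\le K$.
There the map $y\mapsto y-\ln y$ has Lipschitz constant $20/21$, and
Eq.~(\ref{eq:F}) follows it with error $O(\varepsilon)$ per step. Thus
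$F_j/y_j=1+O(\varepsilon)$ for all $j\le K$. The factors
$1-\lambda_Ke^{-\lambda_K}$ and $1-\ell_Ke^{-\ell_K}$ agree to the same
precision, so this also holds for $j=K+1$.

It remains to compare the forms. By Statement~2,
\[
d_i/c=1+O(\varepsilon),\qquad
e_{ij}:=b_{ij}/c-a_j=O(\varepsilon u_j),\qquad u_j=\frac{1+\ell_j}{y_j}\le1 .
\]
The diagonal error is within the required bound, so we need only estimate
$\sum_{j<i}e_{ij}x_ix_j$. Put $T=k+\lceil25\Lambda\rceil$, which is $O(n)$.
Since $\ell_j/y_j\le\ell_j-\ell_{j+1}$, we have $\sum_{j<k}u_j=O(\Lambda)$.
For $j<k$ we also have $k-j\le y_j$, and so $(T-j)u_j=O(\Lambda)$.
Including the $O(\Lambda)$ indices between $k$ and $T$, we obtain
\[
\sum_{j\le T}u_j^2=O(\Lambda),\qquad
\sum_{j<i\le T}e_{ij}^2=O(\varepsilon^2\Lambda^2),
\]
where indices never exceed $K$. By the Cauchy--Schwarz inequality, the rows
$i\le T$ contribute $O(\varepsilon\Lambda)\nx^2$.

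If $K>T$, the remaining rows may be numerous, but they are nearly identical.
Applying Statement~2 to the two equal probabilities in Eq.~(\ref{eq:diff}) gives
\[
e^{\lambda_{j+1}}-1=(1+O(\varepsilon))(e^{\lambda_j}-1-\lambda_j).
\]
For $0\le\lambda\le2$ we have $e^\lambda-1-\lambda\le0.7(e^\lambda-1)$. Hence both
$\lambda_j$ and $y_j-1$ are $O((3/4)^{j-k})$ for $j\ge k$. For $i>T$, it follows
that $c^{-1}\sum_{l\ge i}\lambda_l$ and $y_i-1$ are $O(\tau_i)$, where
$\tau_i=n^{-3}(3/4)^{i-T}$.

The events $O_{ij}$ and $O_{Kj}$ agree unless
somebody chooses $i$ or more, so $e_{ij}=e_{Kj}+O(\tau_i)$. Since
$\sum_{i>T}i\tau_i^2=O(n^{-5})$, we may replace $e_{ij}$ by $e_{Kj}$ in all these
rows. With $e_*=1-d_K/c=O(\varepsilon)$, their contribution becomes
\[
S_{T+1}\sum_{j\le T}e_{Kj}x_j+\sum_{T<j<K}(e_{Kj}-e_*)x_jS_{j+1}
+\frac{e_*}2\Bigl(S_{T+1}^2-\sum_{j>T}x_j^2\Bigr).
\]
For $T<j<K$ we have $e_{Kj}-e_*=A_{Kj}/c-(1+a_j)=O(\tau_j)$, because
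$0\le A_{Kj}\le\lambda_j$ and $0\le1+a_j\le y_j-1$. Finally,
$|S_j|\le\sqrt{j-k+1}\,\nx$ for $j\ge k$. Each of the three terms is therefore
$O(\varepsilon\Lambda)\nx^2$, which proves Statement~3.

\bigskip

We can now combine the two games. For the orbit of Statement~3,
$\Lambda-o(1)\le\ell_1\le5\Lambda+o(1)$, so Statement~1 applies with
$\eta\ell_1=O(\varepsilon\Lambda^2)\to0$. By Eq.~(\ref{eq:compare}),
\[
\Delta:=\ln(1/w)=\ell_1-\ell_{K+1}+O(\varepsilon).
\]
If $\ell_{K+1}\ge\ell_1/2$, then $\Phi'=1/2+o(1)$ between $\ell_{K+1}$ and
$\ell_1$. Otherwise $\Delta\ge\ell_1/2-o(1)$ and
$\phi_\pm=\Delta/2+O(\ln\ell_1)$. In both cases,
$\phi_\pm=(1/2+o(1))\Delta+o(1)$. The additive error is absorbed in the relative
one when $\Delta>\pi$, and $\bar\nu=0$ when $\Delta\le\pi$. Together with
Eq.~(\ref{eq:crowded}), this proves our main result.

\medskip\noindent\textbf{Result 1.}
\emph{For every $0<\delta<1$ there is an $n_0$ such that, for all $n\ge n_0$ and
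all finite $K\ge2$, every symmetric NE of the $n$-player game satisfies}
\begin{equation}
\left\lfloor\frac{1-\delta}{2\pi}\ln\frac1w\right\rfloor\le\nu\le\bar\nu\le
\left\lfloor\frac{1+\delta}{2\pi}\ln\frac1w\right\rfloor .
\label{eq:main}
\end{equation}
\emph{In particular, it is evolutionarily stable if $w>e^{-2\pi/(1+\delta)}$, and
it can be invaded if $w\le e^{-2\pi/(1-\delta)}$.}
\medskip

Let us specialize to $K\ge n$, which includes the game of Ref.~\cite{bb}.
By Eq.~(\ref{eq:crowded}) we have $c\ge n^{-4}$. At most $(1/2+o(1))n$ indices
have $\ell_j\ge2$, and after them $y_j-1$ decreases geometrically. Hence
$y_K\to1$. Equation~(\ref{eq:compare}) gives $w/c\to1$, so that $nw\to1$ and
$y_1/n\to1$. We may use the last case of Statement~1, noting that $0.61<\pi/5$
and $1.01<\pi/3$. This gives Eq.~(\ref{eq:count}) below.

An invader can also be written down. Let $R_j=\sum_{i\ge j}p_i$ be the
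residents' chance of choosing $j$ or more. Fix $1/2<\alpha<1$, and let the mutant
choose $j$ or more with probability $R_j^\alpha$. Then $S_j=g(R_j)$ with
$g(R)=R^\alpha-R$, and $x_j=\int_{R_{j+1}}^{R_j}g'(R)\,dR$.
Summing Eq.~(\ref{eq:F}) gives $y_j=(1+O(\varepsilon))nR_j+O(1)$. Thus, for
fixed $\delta>0$, both $np_j/\Lambda$ and $nR_ja_j/\Lambda$ tend to one uniformly
over the indices with $R_j\ge\delta$. These terms of $(n/\Lambda)H_y$ converge,
as Riemann sums, to $\int_\delta^1(-g'^2+gg'/R)\,dR$.

For all $j$ we have $p_j=O(\Lambda/n)$, $a_j=O(\Lambda/(nR_j))$ and
$x_j^2\le p_j\int_{R_{j+1}}^{R_j}g'^2dR$. Also $0\le S_{j+1}/R_j\le R^{\alpha-1}$
for $R_{j+1}<R\le R_j$. The remaining terms therefore add up to
$O(\int_0^\delta R^{2\alpha-2}dR)$, which vanishes with $\delta$.
Since $R_k=O(1/n)$, we have $\nx^2=O(\Lambda/n)$, so $H_y$ may be replaced by $H$.
The integrand equals $(1-\alpha)(\alpha R^{2\alpha-2}-R^{\alpha-1})$, and
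integrating it completes the proof of the following.

\medskip\noindent\textbf{Result 2.}
\emph{For sufficiently large $n$ and every finite $K\ge n$, every symmetric NE
satisfies}
\begin{equation}
\left\lfloor h-\tfrac15\right\rfloor\le\nu\le\bar\nu\le
\left\lfloor h+\tfrac13\right\rfloor,\qquad h=\frac1{2\pi}\ln\frac n{\ln n}.
\label{eq:count}
\end{equation}
\emph{Thus the game has no evolutionarily stable strategy for large $n$. Moreover, $nw\to1$, and
for fixed $1/2<\alpha<1$ the mutant with tail probabilities $R_j^\alpha$ has}
\[
\lim_{n\to\infty}\frac n{\ln n}\,H(x)=\frac{(1-\alpha)^3}{\alpha(2\alpha-1)}>0 .
\]

An organizer can restore stability by allowing fewer numbers. To see how many,
assume $c\ge n^{-4}$ and put
\[
\gamma=\frac w{1-w},\qquad
f(\gamma)=-\int_\gamma^{\gamma+1}\ln u\,du=1-(1+\gamma)\ln(1+\gamma)+\gamma\ln\gamma .
\]
The function $f$ is continuous and strictly decreasing on $[0,\infty)$.
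By Eq.~(\ref{eq:compare}), $y_{K+1}$ and $y_1$ equal $\gamma n$ and $(1+\gamma)n$
up to factors $1+O(\varepsilon)$. Each interval $[y_{j+1},y_j]$ has length
$\ln y_j\le6\Lambda$, so
\[
\int_{y_{K+1}}^{y_1}\frac{dy}{\ln(y+6\Lambda)}\le K\le
\int_{y_{K+1}}^{y_1}\frac{dy}{\ln y}.
\]
Fix $\gamma_1>0$. If $\gamma\le\gamma_1$, the left inequality and
$1/(\Lambda+v)\ge1/\Lambda-v/\Lambda^2$ give
\[
K\ge n/\Lambda+(f(\gamma_1)-o(1))\,n/\Lambda^2 .
\]
If $\gamma\ge\gamma_1$, every $\lambda_j$ exceeds one, so that
$y_1-y_{K+1}=\sum_{j\le K}\ell_j=(1+O(\varepsilon))n$. The right inequality then gives
\[
K\le n/\Lambda+(f(\gamma_1)+o(1))\,n/\Lambda^2 .
\]
We take $\gamma_1$ slightly above, and then slightly below,
$\gamma_*=1/(e^{2\pi}-1)$, and apply Result~1. The case $c<n^{-4}$ is covered by
Eq.~(\ref{eq:crowded}).

\medskip\noindent\textbf{Result 3.}
\emph{Let $f_*=f(\gamma_*)=0.9863\ldots$ and $\delta>0$. For large $n$, every
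symmetric NE is evolutionarily stable if $K\le n/\ln n+(f_*-\delta)n/\ln^2n$, and
every symmetric NE can be invaded if $K\ge n/\ln n+(f_*+\delta)n/\ln^2n$.}
\medskip

In the Poisson game no approximation is needed, and Statement~1 applies with
$\eta=0$. Let $K\ge n$. Since $\sum_{j\le K}\ell_j=n$, we have $\ell_K\le1$, and hence
$n+1<y_1<n+2$. If $n\le400$, then $\ell_1<6$ and $\Phi(6)+1.01<\pi$.
In the other direction, at most $n/2$ indices have $\ell_j\ge2$, and seven
iterations of Eq.~(\ref{eq:orbit}) take $e^2$ below $1.001$. So $y_K\le1.001$ as
soon as $n\ge16$. If $n\ge20\,000$, then $\ell_1>9.9$ and $\Phi(9.9)-0.61>\pi$.

\medskip\noindent\textbf{Result 4.}
\emph{In the Poisson game with mean $n$ and finite $K\ge\max(n,2)$, the NE is
evolutionarily stable for $n\le400$ and can be invaded for $n\ge20\,000$.}
\medskip

The two settings modeled in Ref.~\cite{ostling} fall on opposite sides. The
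equilibrium for the laboratory game ($n=26.9$, $K=99$) is evolutionarily
stable, whereas that for the Swedish lottery ($n=53\,783$, $K=99\,999$) can be
invaded.

\section{Discussion}

We have found that, for many players, the evolutionary stability of the LUPI
equilibrium is governed by the probability that nobody wins. The conflict
between group and individual pointed out in Ref.~\cite{bb} thereby takes a new
form. For $K=n$ the cost of equilibrium play disappears in the limit, since
$nW(p;p)=1-(1+o(1))/n$. The cost of stability does not: however $K$ is chosen, an
evolutionarily stable population collects at most a fraction
$1-e^{-2\pi}+o(1)$ of the points.

The constant has a simple informal explanation, which the proofs do not use.
At a distance $m$ below the cutoff of the equilibrium distribution, $a_j$ is
roughly $1/m$, and Eq.~(\ref{eq:Hy}) resembles
$-\int S'^2dm+\frac12\int S^2m^{-2}dm$. Hardy's inequality~\cite{hlp} would make
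this negative if the coefficient $1/2$ were at most $1/4$. As it is, the
stationary functions $\sqrt m\,\sin(\frac12\ln m+\mathrm{const})$ gain a zero
whenever $m$ is multiplied by $e^{2\pi}\approx535$. The same inverse-square
mechanism produces the Efimov states of the three-body problem~\cite{efimov}.
Such a large factor suggests why nothing of this kind is visible with a dozen
players.

The invaders are necessarily mixed, so our results are compatible with the
convergence of pure-strategy replicator dynamics observed in
Ref.~\cite{pigolotti}. They matter when whole mixed strategies are inherited or
copied. If $H(x)>0$ and $q=p+sx$, the advantage in Eq.~(\ref{eq:adv}) is
$\mu s^2[(n-1)cH(x)+O(s)]$. For small $s$ this is positive for all $0<\mu\le1$, so
under selection between the two types the mutant replaces the residents entirely.

Our results for a fixed number of players are asymptotic, and we have not
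determined the smallest $n$ at which stability is lost. In the Poisson game with
$K\ge n$ it lies between $400$ and $20\,000$, and Eq.~(\ref{eq:ric}) offers a
direct way to examine the values in between.

\begin{thebibliography}{99}
\bibitem{msp} J. Maynard Smith and G. R. Price, The logic of animal conflict,
\emph{Nature} \textbf{246} (1973) 15--18.
\bibitem{palm} G. Palm, Evolutionary stable strategies and game dynamics for
$n$-person games, \emph{J. Math. Biol.} \textbf{19} (1984) 329--334.
\bibitem{bcv} M. Broom, C. Cannings and G. T. Vickers, Multi-player matrix games,
\emph{Bull. Math. Biol.} \textbf{59} (1997) 931--952.
\bibitem{bm} M. Bukowski and J. Mi\c{e}kisz, Evolutionary and asymptotic stability
in symmetric multi-player games, arXiv:q-bio/0409028.
\bibitem{zeng} Q. Zeng, B. R. Davis and D. Abbott, Reverse auction: the lowest
unique positive integer game, \emph{Fluct. Noise Lett.} \textbf{7} (2007) L439.
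\bibitem{flitney} A. P. Flitney, Comments on ``Reverse auction: the lowest
positive integer game'', arXiv:0801.1535.
\bibitem{bb} S. K. Baek and S. Bernhardsson, Equilibrium solution to the lowest
unique positive integer game, \emph{Fluct. Noise Lett.} \textbf{9} (2010) 61;
arXiv:1001.1065.
\bibitem{ostling} R. \"Ostling, J. T.-y. Wang, E. Y. Chou and C. F. Camerer,
Testing game theory in the field: Swedish LUPI lottery games,
\emph{Am. Econ. J. Microecon.} \textbf{3}(3) (2011) 1--33.
\bibitem{pigolotti} S. Pigolotti, S. Bernhardsson, J. Juul, G. Galster and P. Vivo,
Equilibrium strategy and population-size effects in lowest unique bid auctions,
\emph{Phys. Rev. Lett.} \textbf{108} (2012) 088701; arXiv:1105.0819.
\bibitem{juul} J. Juul, A. Kianercy, S. Bernhardsson and S. Pigolotti, Replicator
dynamics with turnover of players, arXiv:1303.5656.
\bibitem{mohlin} E. Mohlin, R. \"Ostling and J. T.-y. Wang, Learning by
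similarity-weighted imitation in winner-takes-all games,
\emph{Games Econ. Behav.} \textbf{120} (2020) 225--245.
\bibitem{prufer} H. Pr\"ufer, Neue Herleitung der Sturm--Liouvilleschen
Reihenentwicklung stetiger Funktionen, \emph{Math. Ann.} \textbf{95} (1926) 499--518.
\bibitem{hlp} G. H. Hardy, J. E. Littlewood and G. P\'olya, \emph{Inequalities}
(Cambridge University Press, 1934).
\bibitem{efimov} V. Efimov, Energy levels arising from resonant two-body forces in
a three-body system, \emph{Phys. Lett. B} \textbf{33} (1970) 563--564.
\end{thebibliography}

\end{document}
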